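# The Unique Games Threshold for Influence Maximization with Arbitrary Discount Menus and an Expected Budget

Claude

*Autonomous unpublished manuscript*

We study influence maximization under independent cascades when the marketer chooses, for each user, one offer from a fixed finite menu with arbitrary positive costs and adoption probabilities. We also cover every discount–adoption curve q for which q(d)/d is bounded. For budgets that must hold in expectation, we characterize the best approximation ratio attainable in polynomial time. A semidefinite algorithm comes arbitrarily close to this ratio, and exceeding it is NP-hard under the Unique Games Conjecture. The result holds for each fixed factor by which the algorithm may overspend or underspend, and it places no bound on the number of users who can influence a given user. The same threshold governs budget selection for a desired influence and profit maximization. It also governs budgets that may never be exceeded, provided the components of the network are small relative to the budget.

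## 1 Introduction

A firm that promotes a product on a social platform has many ways to approach an influencer, ranging from a small coupon to a free sample. Generous offers are accepted more often, but fewer of them fit in a budget. The firm must decide whom to approach, what to offer, and how much to spend.

When free samples are the only option, this is the *discrete influence maximization* (DIM) problem of Kempe et al. [2003]. Its optimal approximation ratio is $1-1/e$ [Feige 1998]. Umrawal et al. [2026] study *fractional influence maximization* (FIM), in which a discount $d$ is accepted with probability $d$. They obtain the same ratio by interpolating greedy solutions, and use the resulting path to select budgets and maximize profit. They ask whether their results extend to broader classes of problems.

Their analysis relies on linearity, which makes a discount equivalent to a chance of a free sample. In practice a small coupon may be far more cost-effective than a sample, or far less, and users differ. For general responses the available guarantee is still $1-1/e$. To our knowledge, the optimal ratio has been published only in special cases.

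We characterize the optimal ratio for every finite family of menus, for budgets that hold in expectation and under the Unique Games Conjecture (UGC). Raghavendra's theorem [2008] gives such a characterization for constraint satisfaction, but it does not apply here. Arbitrarily many users can influence one person, so the constraints have unbounded arity. Moreover, almost all users may receive nothing, so a constant rounding error per user can exceed the whole budget.

We overcome both difficulties by separating users who are likely to receive an offer from users who are not. The former can be grouped into a constant number of geometric classes. The latter can be rounded with one multiplier per offer, ignoring all their correlations. A single reduction shows that neither simplification loses anything that an efficient algorithm could recover in the worst case.

### 1.1 Our Contributions

The following results hold for any fixed finite family of menus, or of curves with bounded $q(d)/d$.

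1. For each spending factor $\beta>0$, we characterize a threshold $\tau(\beta)$ through finite objects called templates (Section 4.1).
2. We give a polynomial-time algorithm that spends at most $\beta k$ in expectation and obtains a $\tau(\beta)-\varepsilon$ fraction of the optimal influence for budget $k$. This guarantee is unconditional (Section 4.2).
3. Under the UGC, we prove that $\tau(\beta)+\varepsilon$ is NP-hard, even on two-layer networks (Section 4.3).
4. We derive matching bounds for budget selection, for profit maximization, and for strict budgets on networks with small components (Section 4.4).

### 1.2 Literature Review

*1.2.1 Influence Maximization with Partial Incentives.* Kempe et al. [2003] introduced general marketing strategies, and Yang et al. [2016] introduced user-specific discount curves. Guarantees of $1-1/e$, up to an arbitrarily small loss, are known for lattice strategies [Chen, Wu, and Yu 2020], independent concave activations with budget saving [Chen, Zhang, and Zhao 2020], affine curves [Bhimaraju et al. 2024], and the model of Demaine et al. [2014].

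*1.2.2 Coverage Problems.* Dudycz et al. [2020] and Barman et al. [2021] give tight ratios for concave coverage. Their results include the ratio $(1-e^{-p})/p$ for a single offer accepted with probability $p$. Filmus et al. [2024] use semidefinite programming for maximum coverage when a constant fraction of the sets may be chosen.

*1.2.3 Optimal Algorithms under the UGC.* Raghavendra [2008] treats bounded-arity problems without budgets. For strict cardinality constraints there are general algorithms [Raghavendra and Tan 2012] and general hardness results [Ghoshal and Lee 2023], but they do not match.

We borrow several techniques. Random projection, folding, and the repair of local distributions come from Raghavendra and Steurer [2009]. The long-code part of our reduction follows Khot et al. [2007] and Raghavendra [2008]. Its label-indexed part descends from Feige [1998] and Barman et al. [2020]. An affine soundness bound for a budget also appears in Du [2026]. What we add is the joint treatment of the two kinds of users, which makes the algorithm and the reduction meet at unbounded arity.

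### 1.3 Organization

Section 2 collects the tools we use, and Section 3 states the problem. Section 4 proves the main results. Section 5 gives examples, and Section 6 concludes. Appendix A lists the notation.

## 2 Background

### 2.1 Influence Maximization Review

Let $G=(V,E)$ be a directed network with $n$ nodes. In the *independent cascade* model each edge is live independently with a given probability. The influence $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges. It is monotone and submodular [Kempe et al. 2003].

The multilinear extension $F$ of a nonnegative monotone submodular function is monotone, and concave along nonnegative directions [Calinescu et al. 2011]. Hence

$$F(\alpha\mathbf p)\ge \alpha F(\mathbf p)\qquad(0\le\alpha\le1).\tag{1}$$

A *reverse reachable set* $A$ consists of the nodes that reach a uniformly random node along live edges. It satisfies $\sigma(S)=n\Pr[A\cap S\ne\emptyset]$ [Borgs et al. 2014].

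Draw $\lceil n^2(n+\ln(2/\varepsilon))/\varepsilon^2\rceil$ such sets, give them equal weights $w_A$ summing to $n$, and put $\hat\sigma(S)=\sum_{A:A\cap S\neq\emptyset}w_A$. Since $\sigma(S)\ge1$ for nonempty $S$, Hoeffding's inequality and a union bound show that, with probability at least $1-\varepsilon$,

$$(1-\varepsilon)\sigma(S)\le\hat\sigma(S)\le(1+\varepsilon)\sigma(S)\quad\text{for all }S.\tag{2}$$

### 2.2 Unique Games and Invariance

A *unique game* is a list of constraints $(u,v,\pi)$, where $u$ is a left vertex, $v$ is a right vertex, and $\pi$ is a permutation of $[R]$. A labeling satisfies the constraint if $\mathrm{lab}(v)=\pi(\mathrm{lab}(u))$.

The UGC [Khot 2002] states that for every $\zeta>0$ there is an $R$ for which the following two cases are NP-hard to distinguish: some labeling satisfies a $1-\zeta$ fraction of the constraints, or none satisfies more than a $\zeta$ fraction. A proof has been announced [OpenAI 2026]. We keep the statement as an explicit hypothesis.

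Let $\Omega$ be a finite probability space and $f:\Omega^R\to[0,1]$. Write $\mathrm{Inf}_\ell(f)=\mathbb E[\mathrm{Var}_{x_\ell}f]$, which is convex in $f$. The *$\gamma$-smoothing* of $f$ is its average when each coordinate is independently resampled with probability $\gamma$. A $\gamma$-smoothed function satisfies $\sum_\ell\mathrm{Inf}_\ell\le1/\gamma$, and its part of degree above $d$ has squared norm at most $(1-\gamma)^{2d}$ for every $d$.

**Theorem 1** ([Mossel 2010; Isaksson and Mossel 2012]). *Fix $\Omega$, a Lipschitz function $\Psi:\mathbb R^j\to\mathbb R$, and $\gamma,\varepsilon>0$. There is $\theta>0$, independent of $R$, with the following property. Suppose every component of $f:\Omega^R\to[0,1]^j$ has all $\mathrm{Inf}_\ell\le\theta$ and obeys the degree bound above. Write $f$ as a multilinear polynomial in mean-zero functions of single coordinates. Obtain $f^{\mathcal G}$ by replacing these functions, independently for each coordinate, with centered Gaussians of the same covariance. Then $|\mathbb E\Psi(f)-\mathbb E\Psi(f^{\mathcal G})|\le\varepsilon$.*

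## 3 Problem Formulation

### 3.1 Offers and Menus

An *offer* $a$ has an adoption probability $p_a\in(0,1]$ and a cost $c_a>0$. There is also a *null offer*, with $p=c=0$. An *incentive scheme* consists of the null offer and a nonempty set of offers with bounded costs and finite *efficiency*

$$\rho=\sup_a p_a/c_a.$$

A *menu* is a finite scheme with rational entries.

A discount curve $q$ on $[0,1]$ with $q(0)=0$ and bounded $q(d)/d$ gives the scheme $\{(q(d),d)\}$, after discarding discounts that are never accepted. FIM is the case $q(d)=d$. Coupons of finitely many sizes that are paid only on redemption give offers $(q(d),\,d\,q(d))$.

We fix a finite family of schemes, and the input assigns one of them to each node. An *allocation* $\mathbf a$ selects an offer $a_v$ for every node. Node $v$ then becomes a seed independently with probability $p_{a_v}$. We write $\tilde\sigma(\mathbf a)$ for the expected influence and $C(\mathbf a)=\sum_vc_{a_v}$ for the cost. The *sampled influence* is defined in the same way from $\hat\sigma$. A *lottery* is a random allocation.

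### 3.2 Problem Statement

**Problem 1.** *Given a network and a budget $k>0$, approximate*

$$\mathrm{OPT}(k)=\sup\{\mathbb E\,\tilde\sigma(\mathbf a):\ \mathbf a\text{ is a lottery with }\mathbb E\,C(\mathbf a)\le k\}.$$

An *$(\alpha,\beta)$-approximation* is a randomized polynomial-time algorithm whose output has expected cost at most $\beta k$ and expected influence at least $\alpha\,\mathrm{OPT}(k)$. Ordinary approximation is the case $\beta=1$.

The next lemma lets us work with menus.

**Lemma 1.** *For every scheme and $\varepsilon\in(0,1)$ there is a menu with two properties.*

1. *For each offer of the menu, some offer of the scheme has no larger cost and no smaller probability.*
2. *For each offer $(p,c)$ of the scheme, some distribution on the menu has mean cost at most $c$ and mean probability at least $(1-\varepsilon)^4p$.*

*Proof.* Select an offer $a_0$ with $p_{a_0}/c_{a_0}\ge(1-\varepsilon)\rho$. Simulate an offer of cost $c\le c_{a_0}$ by using $a_0$ with probability $c/c_{a_0}$.

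Cover the remaining costs by finitely many intervals $[(1-\varepsilon)x,x]$. In each interval that contains an offer, select one whose probability is at least $1-\varepsilon$ times the supremum there. Using it with probability $1-\varepsilon$ simulates every offer in that interval within a factor $(1-\varepsilon)^2$, at no greater cost.

Finally, round the selected probabilities down and costs up to rationals, each within a factor $1-\varepsilon$. Multiply all usage probabilities by $1-\varepsilon$ to restore the cost bound. □

## 4 Main Results

Until Section 4.4, all proofs concern menus. Offers of different menus are regarded as distinct, and $\rho_b$ denotes the efficiency of the menu containing $b$. For a distribution $\nu$ on a menu, $p(\nu)$ and $c(\nu)$ are its mean probability and cost. The matrix $\mathrm{Cov}(\nu)$ is the covariance of $(\mathbf 1[X=a])_a$ for $X\sim\nu$.

### 4.1 Characterization of the Threshold

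**Definition 1.** A *template* has finitely many classes, pools, and tests.

- A *class* $\kappa$ has a weight $n_\kappa>0$, a menu, a distribution $\mu_\kappa$ on that menu, and Euclidean vectors $\mathbf h_{\kappa,a}$ satisfying
$$\big(\langle\mathbf h_{\kappa,a},\mathbf h_{\kappa,a'}\rangle\big)_{a,a'}\preceq\mathrm{Cov}(\mu_\kappa).\tag{3}$$
- A *pool* is a non-null offer $b$ with a weight $n_b>0$.
- A *test* has a positive weight and a list of *slots* with classes $\kappa_1,\kappa_2,\ldots$, possibly repeated. It also has a finitely supported joint law of offers $X_i\sim\mu_{\kappa_i}$ and nonnegative integers $N_b$, one for each pool. For $i\ne j$ we require
$$\mathrm{Cov}\big(\mathbf 1[X_i=a],\mathbf 1[X_j=a']\big)=\langle\mathbf h_{\kappa_i,a},\mathbf h_{\kappa_j,a'}\rangle.\tag{4}$$

Put

$$\varphi(X,N)=1-\prod_i(1-p_{X_i})\prod_b(1-p_b)^{N_b}.$$

The *planted influence* $Q$ is the weighted sum of $\mathbb E\varphi(X,N)$ over the tests, and we require $Q>0$. The *planted cost* is $B=\sum_\kappa n_\kappa c(\mu_\kappa)+\sum_bn_bc_b$.

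A test describes how a hidden good allocation looks inside one reverse reachable set. The slots are its members that often receive offers, and $N_b$ counts the other members that receive $b$. The counts may be correlated with the slots in any way.

**Definition 2.** A *response* chooses a distribution $\nu_\kappa$ on the menu of each class and a multiplier $t_b\ge0$ for each pool. Its cost is $\sum_\kappa n_\kappa c(\nu_\kappa)+\sum_bn_bc_bt_b$. Its influence is the weighted sum, over the tests, of

$$1-\prod_i\big(1-p(\nu_{\kappa_i})\big)\cdot\exp\Big(-\sum_bt_b\rho_bc_b\,\mathbb EN_b\Big).\tag{5}$$

Let $W(\beta)$ be the supremum of the expected influence of a random response with expected cost at most $\beta B$. Define

$$\tau(\beta)=\inf_{\text{templates}}\frac{W(\beta)}{Q}.\tag{6}$$

The function $W$ is nonnegative, nondecreasing, and concave. A template with a single slot that always holds its menu's most effective offer shows that $\tau(\beta)\le1$.

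**Theorem 2.** *For every finite family of incentive schemes and every rational $\beta>0$, there is a number $\tau(\beta)$ such that the following hold for all $\varepsilon>0$.*

1. *Problem 1 has a $(\tau(\beta)-\varepsilon,\beta)$-approximation.*
2. *Under the UGC, it has no $(\tau(\beta)+\varepsilon,\beta)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*For menus, $\tau(\beta)$ is given by (6).*

The proof is completed in Section 4.4.

### 4.2 The Approximation Algorithm

Let $L$ be the total number of offers, including the null offers. Define $p_{\min},c_{\min},c_{\max}$ over the non-null offers. Given a rational $\varepsilon<1/10$, choose constants in this order:

- $\eta=\varepsilon/L$;
- $T\ge1$, a multiple of $\varepsilon$ with $e^{-T\eta p_{\min}}\le\varepsilon$;
- $\delta=c_{\min}/(Tc_{\max})$ and $\gamma=\varepsilon\delta c_{\min}/c_{\max}$;
- an integer $r$ with $(1-\gamma p_{\min}/2)^r\le\varepsilon$;
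- $\xi\le\gamma/L^2$, the reciprocal of an integer, small enough for Step 2 of Lemma 2;
- $m=\lceil4r^2L^2/(\varepsilon\xi^2)\rceil$.

**The relaxation.** Each node has a distribution $\mu_v$ on its menu, extended by zero to all other offers. There is a positive semidefinite matrix $Y$, indexed by a symbol $*$ and the pairs $(v,a)$, with

$$Y_{**}=1,\qquad Y_{*,(v,a)}=\mu_v(a),\qquad Y_{(v,a),(v,a')}=\mu_v(a)\mathbf 1[a=a'].$$

For every sampled set $A$ and every $H\subseteq A$ with $|H|\le r$, there is a joint law $\mathcal D_{A,H}$ of offers $(X_v)_{v\in H}$ and counts $N_b\in\{0,\ldots,n\}$, one for each non-null offer. It must satisfy

$$\Pr[X_v=a,X_{v'}=a']=Y_{(v,a),(v',a')}\quad(v,v'\in H),$$

$$\mathbb EN_b=\sum_{v\in A\setminus H}\mu_v(b),\qquad 0\le z_A\le\mathbb E\varphi(X,N).$$

We maximize $Z=\sum_Aw_Az_A$ subject to these constraints and $\sum_vc(\mu_v)\le k$. The moments of any feasible lottery satisfy the constraints, so $Z$ is at least its sampled influence. We include every $H$ because the relevant one is known only after solving the program.

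By taking a Schur complement, we obtain vectors of norm at most one with

$$\langle\mathbf y_{v,a},\mathbf y_{v',a'}\rangle=Y_{(v,a),(v',a')}-\mu_v(a)\mu_{v'}(a').$$

They satisfy $\sum_a\mathbf y_{v,a}=0$, since this sum has squared norm zero.

**Heavy and light nodes.** A node is *heavy* if $\mu_v$ gives the non-null offers probability more than $\delta$, and *light* otherwise. For heavy nodes,

$$\gamma c_{\max}=\varepsilon\delta c_{\min}\le\varepsilon\,c(\mu_v).\tag{7}$$

A set $A$ is *crowded* if it has more than $r$ heavy members. Let $H_A$ consist of $r$ heavy members when $A$ is crowded, and of all heavy members otherwise.

**Classes.** Let $\Pi$ have $m$ rows of independent uniform entries $\pm1/\sqrt m$. For vectors of norm at most one, $\langle\Pi\mathbf y,\Pi\mathbf y'\rangle$ has mean $\langle\mathbf y,\mathbf y'\rangle$ and variance at most $2/m$.

Call $A$ *lost* if $\Pi$ changes some inner product among the vectors of nodes in $H_A$ by more than $\xi$. By Chebyshev's inequality, this has probability at most $\varepsilon/2$. Thus, with probability at least $1/2$, the lost sets contribute at most $\varepsilon Z$ to the objective. We redraw $\Pi$ until this holds.

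A heavy node is *regular* if the inner products among its own vectors change by at most $\xi$. Its projected vectors then have norm at most two. Partition the regular nodes into a constant number of classes, so that members of a class share a menu and satisfy, for every $a$,

$$|\mu_v(a)-\mu_{v'}(a)|\le\xi,\qquad\|\Pi\mathbf y_{v,a}-\Pi\mathbf y_{v',a}\|\le\xi.$$

Let $n_\kappa$ be the size of class $\kappa$. Let $n_b=\sum_{v\text{ light}}\mu_v(b)$, and take the non-null offers with $n_b>0$ as pools.

**Rounding.** A *grid response* has all probabilities $\nu_\kappa(a)$ in $\xi\mathbb Z$ and all $t_b\in\{0,\varepsilon,\ldots,T\}$. Its lottery treats the nodes independently.

- A member of class $\kappa$ draws its offer from $\nu_\kappa$.
- An irregular heavy node receives the null offer.
- A light node $v$ receives the offer $a^*$ of its menu that maximizes $p_a/c_a$ with probability $\sum_bt_b\mu_v(b)c_b/c_{a^*}$, and the null offer otherwise.

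The last probability is at most $T\delta c_{\max}/c_{\min}=1$.

**Algorithm 1** Fold-and-Pool

```
1: Input: network, budget k, spending factor β.
2: Sample reverse reachable sets and solve the relaxation.
3: Form the classes and pools.
4: Compute the cost and sampled influence of each grid response's lottery.
5: return the best mixture of these lotteries with expected cost ≤ βk.
```

*4.2.1 Computational Complexity.* For fixed menus and $\varepsilon$, the relaxation has size $n^{O(r+L)}$. The number of grid responses is constant, and line 5 is a linear program. As usual, we suppress the exponentially small error of semidefinite optimization. Inner products are needed only to the constant tolerance $\xi$. The algorithm does not need to know $\tau(\beta)$.

*4.2.2 Approximation Guarantee.* We first turn the relaxed solution into a template.

**Lemma 2.** *The classes and pools can be completed to a template with the following properties.*

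1. *$B\le(1+2\varepsilon)k$ and $Q\ge(1-\varepsilon)^4Z$.*
2. *In every test, each $\mathbb EN_b$ is either zero or at least $\eta$.*
3. *The lottery of a grid response has the same expected cost as the response, and its sampled influence is at least the response's influence.*

*Proof.* Choose a representative $v$ of each class $\kappa$, and let $U$ be uniform on its menu. Set

$$\mu_\kappa=(1-\gamma)\mu_v+\gamma U,\qquad\mathbf h_{\kappa,a}=(1-\gamma)\Pi\mathbf y_{v,a}.$$

The Gram matrix of the vectors $\Pi\mathbf y_{v,a}$ is $\mathrm{Cov}(\mu_v)+\Delta$, where $\Delta\mathbf 1=0$ and $\|\Delta\|\le L\xi\le\gamma/L$. On the space orthogonal to $\mathbf 1$, every eigenvalue of $\mathrm{Cov}(U)$ is at least $1/L$. Hence $\Delta\preceq\gamma\,\mathrm{Cov}(U)$. Condition (3) follows from the law of total covariance, which gives

$$\mathrm{Cov}(\mu_\kappa)\succeq(1-\gamma)\mathrm{Cov}(\mu_v)+\gamma\,\mathrm{Cov}(U).$$

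Every member $v'$ of the class satisfies $c(\mu_\kappa)\le c(\mu_{v'})+(L\xi+\gamma)c_{\max}$. By (7), this is at most $(1+2\varepsilon)c(\mu_{v'})$, which proves the bound on $B$.

For every set $A$ that is not lost, start with a test of weight $w_A$, slots $H_A$, and law $\mathcal D_{A,H_A}$. Its slots are regular nodes. If $A$ is crowded, set all counts to zero. We modify the test in three steps.

*Step 1: add noise.* Independently replace each $X_i$ by a uniform offer with probability $\gamma$. If $A$ is not crowded, (1) gives $\mathbb E\varphi\ge(1-\gamma)z_A$. If it is crowded, the noise alone gives $\mathbb E\varphi\ge1-(1-\gamma p_{\min}/2)^r$. In both cases, $\mathbb E\varphi\ge(1-\varepsilon)z_A$.

The resulting law $\mathcal P$ of $X$ gives every tuple probability at least $(\gamma/L)^r$. Its marginals are within $\xi$ of the required $\mu_{\kappa_i}$, and its cross-covariances are within $5\xi$ of those required by (4).

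*Step 2: make the moments exact.* For distributions $\mu_i$ and matrices $\Gamma_{ij}$ with zero row and column sums, define the signed measure

$$\Phi(x)=\prod_i\mu_i(x_i)+\sum_{i<j}\Gamma_{ij}(x_i,x_j)\prod_{l\ne i,j}\mu_l(x_l).$$

It has total mass one, marginals $\mu_i$, and pair marginals $\mu_i\otimes\mu_j+\Gamma_{ij}$. Form $\Phi_0$ from the marginals and cross-covariances of $\mathcal P$, and $\Phi_1$ from the required ones. The required matrices have zero row and column sums because $\sum_a\mathbf h_{\kappa,a}=0$.

The measure $\mathcal P'=\mathcal P+\Phi_1-\Phi_0$ has exactly the required moments. The entries of $\Phi$ are fixed polynomials on a bounded domain. We can therefore choose $\xi$, independently of the instance, so that $|\Phi_1-\Phi_0|\le\varepsilon(\gamma/L)^r$ everywhere. Then $\mathcal P'=(1-\varepsilon)\mathcal P+\varepsilon\mathcal P''$ for a probability distribution $\mathcal P''$.

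With probability $1-\varepsilon$, draw $(X,N)$ as before. Otherwise draw $X$ from $\mathcal P''$ and, independently, $N$ from its previous marginal. This establishes (4), preserves the law of $N$, and retains a $1-\varepsilon$ fraction of $\mathbb E\varphi$.

*Step 3: remove small means.* Process the pools in turn. If a test has $0<\mathbb EN_b=x<\eta$, split it into two tests. The first receives an $x/\eta$ share of the weight and has $N_b$ replaced by an independent Bernoulli variable of mean $\eta$. The second has $N_b=0$.

Let $z$ be the value of $\mathbb E\varphi$ with $N_b$ set to zero. The old value is at most $z+xp_b$, and the new average value is

$$z+(1-z)xp_b\ge(1-\eta)(z+xp_b).$$

Processing all pools therefore retains a factor $(1-\eta)^L\ge1-\varepsilon$. Together with the lost sets and Steps 1 and 2, this proves properties 1 and 2.

For property 3, the costs agree by construction. A light node adopts with probability $\sum_bt_b\rho_bc_b\mu_v(b)$. Since $1-x\le e^{-x}$, the lottery covers $A$ with probability at least (5), evaluated before Step 3. That expression is concave in the means $\mathbb EN_b$, and Step 3 preserves their weighted averages. Jensen's inequality completes the proof. □

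**Theorem 3.** *For menus, Algorithm 1 returns a lottery of expected cost at most $\beta k$. Whenever (2) holds, its expected influence is at least*

$$\frac{(1-\varepsilon)^6}{(1+\varepsilon)(1+2\varepsilon+\varepsilon/\beta)}\;\tau(\beta)\,\mathrm{OPT}(k).$$

*Proof.* Take any response to the template of Lemma 2, and lower each multiplier above $T$ to $T$. A test affected by this change has $\mathbb EN_b\ge\eta$ for a pool with $t_b=T$. Since $\rho_bc_b\ge p_{\min}$, its value (5) is still at least $1-\varepsilon$. The response therefore keeps a $1-\varepsilon$ fraction of its influence.

Next, round the multipliers up to the grid. In each $\nu_\kappa$, round the probabilities down to the grid and give the leftover mass to the offer with the largest $p_a$. Influence does not decrease. Cost increases by at most $\varepsilon\sum_bn_bc_b+L\xi c_{\max}\sum_\kappa n_\kappa$, which is at most $\varepsilon k$ by (7).

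Apply this conversion to random responses whose influence approaches $W(\beta)$. By Lemma 2, some mixture of grid lotteries has expected cost at most $(\beta(1+2\varepsilon)+\varepsilon)k$ and sampled influence at least

$$(1-\varepsilon)W(\beta)\ge(1-\varepsilon)^5\tau(\beta)Z.$$

Use this mixture with probability $1/(1+2\varepsilon+\varepsilon/\beta)$, and the null response otherwise. The result is feasible in line 5. Finally, (2) gives $Z\ge(1-\varepsilon)\mathrm{OPT}(k)$ and converts sampled influence to true influence. □

### 4.3 Matching Hardness

**Theorem 4.** *Assume the UGC. Fix a family of menus and $\beta,\varepsilon_0>0$. Given a two-layer network with all edge probabilities equal to one, and numbers $k,s,\lambda>0$, it is NP-hard to distinguish the following cases.*

- *Yes: some allocation has cost at most $k$ and influence at least $s$.*
- *No: every allocation satisfies*
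$$\tilde\sigma(\mathbf a)\le(\tau(\beta)+\varepsilon_0)s+\lambda\big(C(\mathbf a)-\beta k\big).\tag{8}$$

Fix a template with $W(\beta)/Q<\tau(\beta)+\varepsilon_0/2$. Scale its weights so that $B=1$ and the test weights sum to one. Let $\Omega_\kappa$ be the support of $\mu_\kappa$. In this subsection, $\varepsilon$ and $\gamma$ are new constants.

*4.3.1 Rounding the Classes.* For a given test, let $(X^\ell,N^\ell)_{\ell\in[R]}$ be independent draws from its law, and write $\mathbf X_i=(X_i^1,\ldots,X_i^R)$.

**Lemma 3.** *For all $\gamma,\varepsilon>0$ there is $\theta>0$, independent of $R$, with the following property. For each class, let $f_\kappa$ map $\Omega_\kappa^R$ to distributions on its menu. Suppose all components are $\gamma$-smoothed and have every $\mathrm{Inf}_\ell\le\theta$. Then there are jointly random distributions $(\nu_\kappa)$ such that*

$$\sum_\kappa n_\kappa\mathbb E\,c(\nu_\kappa)\le\sum_\kappa n_\kappa\mathbb E\,c(f_\kappa)+\varepsilon$$

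*and, for every test,*

$$\mathbb E\prod_i\big(1-p(\nu_{\kappa_i})\big)\le\mathbb E\prod_i\big(1-p(f_{\kappa_i}(\mathbf X_i))\big)+\varepsilon.$$

*Proof.* Write $f_\kappa$ as a multilinear polynomial in the centered indicators $\mathbf 1[x_\ell=a]-\mu_\kappa(a)$. Draw independent standard Gaussian vectors $\mathbf g^1,\ldots,\mathbf g^R$, shared by all classes. Replace the indicators of coordinate $\ell$ by

$$\big(\langle\mathbf h_{\kappa,a},\mathbf g^\ell\rangle\big)_a+\mathbf o^\ell.$$

Here $\mathbf o^\ell$ is an independent centered Gaussian whose covariance is the difference of the two sides of (3). Project the polynomial's value onto the probability simplex, and let $\nu_\kappa$ be the average of the result over the $\mathbf o^\ell$.

Within a test, give every slot its own copy of the $\mathbf o^\ell$. By (4), the substituted variables have the same joint covariance as the centered indicators. Given the $\mathbf g^\ell$, the slots are independent.

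Apply Theorem 1 on the support of $(X_i)_i$, with the Lipschitz function $\Psi=\prod_i(1-p(\mathrm{proj}(\cdot_i)))$. This gives the second inequality. Applying it on each $\Omega_\kappa$ with $\Psi=c(\mathrm{proj}(\cdot))$ gives the first. There are finitely many applications, so a single $\theta$ suffices. □

*4.3.2 The Reduction.* Let $D$ bound the number of slots in a test, the total count $\sum_bN_b$, and the combined number of pools and pairs $(\kappa,a)$. Set $\gamma=\varepsilon/D$.

Given a unique game, let $\omega(v)$ be the fraction of constraints containing the right vertex $v$. We create two kinds of weighted *points*:

- $(\kappa,v,x)$ for $x\in\Omega_\kappa^R$, with the menu of $\kappa$ and weight $n_\kappa\,\omega(v)\,\mu_\kappa^{\otimes R}(x)$;
- $(b,v,\ell)$ for $\ell\in[R]$, with the menu containing $b$ and weight $n_b\,\omega(v)$.

A random list of points is generated as follows.

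1. Choose a test by weight, and choose the left vertex $u$ of a uniform constraint. Draw $(X^\ell,N^\ell)_{\ell\in[R]}$.
2. For each slot $i$, draw a fresh uniform constraint $(u,v,\pi)$ at $u$. Set $x_{\pi(\ell)}=X_i^\ell$ for all $\ell$, and resample each coordinate from $\mu_{\kappa_i}$ with probability $\gamma$. Append $(\kappa_i,v,x)$.
3. For each pool $b$ and each $\ell$, do the following $N_b^\ell$ times: draw a fresh uniform constraint $(u,v,\pi)$ at $u$ and append $(b,v,\pi(\ell))$.

An *assignment* gives every point a distribution on its menu. Its cost is the weighted sum of the mean costs. Its value is the expectation of $1-\prod(1-p)$, where the product runs over the list with multiplicity and $p$ is each entry's mean probability.

By concavity of $W$, there is $\lambda_0\ge0$ such that

$$J(y):=W(\beta)+\lambda_0(y-\beta)\ge W(y)\ge0\quad\text{for all }y\ge0.$$

**Lemma 4.** *For every $\varepsilon\in(0,1)$, the following hold for all sufficiently small $\zeta$, whatever the value of $R$.*

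1. *If the game has value at least $1-\zeta$, some deterministic assignment has cost $1$ and value at least $Q-2\varepsilon$.*
2. *If the game has value at most $\zeta$, every assignment of cost $y$ has value at most $J(y)+(3+\lambda_0)\varepsilon+\varepsilon y$.*

*Proof.* **Completeness.** Give $(\kappa,v,x)$ the offer $x_{\mathrm{lab}(v)}$. Give $(b,v,\ell)$ the offer $b$ if $\ell=\mathrm{lab}(v)$, and the null offer otherwise. The cost is $B=1$.

Consider the coordinate $\ell=\mathrm{lab}(u)$. Except with probability $2D\zeta+D\gamma\le2\varepsilon$, the constraints drawn for the slots and for the counts $N^\ell$ are all satisfied, and no slot has this coordinate resampled. The list then has value at least $\varphi(X^\ell,N^\ell)$, whose expectation is $Q$.

**Soundness.** The claim is trivial if $y>1/\varepsilon$, so suppose $y\le1/\varepsilon$. Let $f_{\kappa,v}$ be the $\gamma$-smoothing of the assignment on the points $(\kappa,v,\cdot)$. Let $p_{b,v}(\ell)$ be the mean probability at $(b,v,\ell)$. Averaging over the constraints at $u$, define

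$$f^u_\kappa(x)=\mathbb E_{v,\pi}f_{\kappa,v}(x\circ\pi^{-1}),\qquad p_b^u(\ell)=\mathbb E_{v,\pi}\,p_{b,v}(\pi(\ell)),\qquad t_b^u=\frac{\sum_\ell p^u_b(\ell)}{\rho_bc_b}.$$

Put $y_u=\sum_\kappa n_\kappa\mathbb E\,c(f_\kappa^u)+\sum_bn_bc_bt_b^u$. Every offer in the menu of $b$ satisfies $p\le\rho_bc$, so $\mathbb E_uy_u\le y$.

Given $u$ and the test, one minus the value equals

$$\mathbb E\Big[\prod_i\big(1-p(f^u_{\kappa_i}(\mathbf X_i))\big)\prod_{b,\ell}\big(1-p_b^u(\ell)\big)^{N_b^\ell}\Big].\tag{9}$$

*Step 1: few vertices favor a label.* Let $\theta\le1/2$ be small enough for Lemma 3 and for Step 2 below. Define

$$s_v(\ell)=\sum_{\kappa,a}\mathrm{Inf}_\ell\big((f_{\kappa,v})_a\big)+\sum_bp_{b,v}(\ell),\qquad S_v=\sum_\ell s_v(\ell).$$

Then $s_v(\ell)\le D$, and the cost bound gives

$$\mathbb E_vS_v\le K_0:=D/\gamma+\varepsilon^{-1}\sum_b\rho_b/n_b.$$

Call $u$ *bad* if $\mathbb E_{v,\pi}s_v(\pi(\ell))>\theta$ for some $\ell$, and label each bad vertex with such an $\ell$. Put $K=4DK_0/(\varepsilon\theta)$. If $S_v\le K$, label $v$ randomly so that each $\ell$ has probability at least $s_v(\ell)/K$. Label all other vertices arbitrarily.

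Two applications of Markov's inequality show that $\Pr[S_v>K\mid u]\le\theta/(2D)$ for all but an $\varepsilon/2$ fraction of the vertices $u$. At a bad vertex outside this exceptional set, a random constraint is satisfied with probability at least $\theta/(2K)$. Hence

$$\zeta\ge\big(\Pr[u\text{ is bad}]-\varepsilon/2\big)\,\theta/(2K).$$

Taking $\zeta\le\varepsilon\theta/(4K)$ gives $\Pr[u\text{ is bad}]\le\varepsilon$. At every other vertex, $p_b^u(\ell)\le\theta$ for all $b$ and $\ell$. By convexity, the functions $f^u_\kappa$ there satisfy the hypothesis of Lemma 3.

*Step 2: the pool factor is nearly constant.* Fix such a vertex and a test. Write the second product in (9) as $e^{-\Xi}$, and put $\Lambda=\sum_bt_b^u\rho_bc_b\,\mathbb EN_b$.

For $0\le x\le\theta$ we have $x\le-\ln(1-x)\le(1+\theta)x$. Thus $\Xi$ is a sum over $\ell$ of independent variables in $[0,2\theta D]$, and

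$$\Lambda\le\mathbb E\Xi\le(1+\theta)\Lambda,\qquad\mathrm{Var}\,\Xi\le4\theta D\Lambda.$$

If $\Lambda\le\ln(1/\varepsilon)$, then $\mathbb E|\Xi-\Lambda|\le\theta\Lambda+\sqrt{4\theta D\Lambda}\le\varepsilon$ for small $\theta$. Consequently (9) is at least

$$e^{-\Lambda}\,\mathbb E\prod_i\big(1-p(f^u_{\kappa_i}(\mathbf X_i))\big)-\varepsilon.$$

If $\Lambda>\ln(1/\varepsilon)$, this lower bound is negative and so holds as well. This step is the reason templates need no condition on the correlation between $N$ and $X$.

*Step 3: compare with responses.* Lemma 3 and the multipliers $t_b^u$ give a random response of expected cost at most $y_u+\varepsilon$. By Step 2, the value at $u$ exceeds the influence of this response by at most $2\varepsilon$. The value is therefore at most $J(y_u+\varepsilon)+2\varepsilon$.

Now average over $u$. The function $J$ is affine, nondecreasing, and nonnegative, and the bad vertices contribute at most $\varepsilon$. The claimed bound follows. □

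*Proof of Theorem 4.* Constants hidden by $O(\cdot)$ depend only on the template and $\beta$. Lists have length at most the constant $D(R+1)$.

Choose a polynomially large integer $k$. Replace each point of weight $w$ by between $(1-\varepsilon)kw$ and $kw$ *clones*, all with the point's menu. Let every list entry choose an independent uniform clone. For large enough $k$, the chosen clones are distinct except with probability $\varepsilon$.

This experiment has polynomially many outcomes, each of at least inverse-polynomial probability. Choose a polynomially large $M$ for which $\varepsilon M$ exceeds both the number of clones and $k/c_{\min}$. For each outcome of probability $w$, create between $(1-\varepsilon)Mw$ and $Mw$ *followers*, with arbitrary menus from the family. Each follower has an edge of probability one from every clone chosen in its outcome. The construction needs only fixed rational approximations to the template's constants, so it runs in polynomial time.

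In the Yes case, copy the assignment of Lemma 4 to the clones. The cost is at most $k$, and the influence is at least $M(Q-4\varepsilon)$. Choose a rational $s$ between $M(Q-5\varepsilon)$ and $M(Q-4\varepsilon)$.

In the No case, take any allocation and put $y=C(\mathbf a)/k$. Averaging over clones gives an assignment of cost at most $y/(1-\varepsilon)$. The expected number of followers reached from clones is at most $M$ times its value, since repeated entries only increase the value of a list. The clones themselves add at most $\varepsilon M$. Followers seeded directly add at most $C(\mathbf a)/c_{\min}\le\varepsilon My$. Lemma 4 now gives

$$\tilde\sigma(\mathbf a)/M\le J(y)+O(\varepsilon)(1+y)\le W(\beta)+O(\varepsilon)+\lambda_1(y-\beta)$$

for a positive rational $\lambda_1=\lambda_0+O(\varepsilon)$. Put $\lambda=\lambda_1M/k$. For small $\varepsilon$, this implies (8). □

### 4.4 Cost–Benefit Trade-offs

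*Proof of Theorem 2.* For menus, part 1 follows from Theorem 3 with a smaller $\varepsilon$.

For part 2, apply Theorem 4 with $\varepsilon_0=\varepsilon/2$. In the No case, taking expectations in (8) bounds the influence of every lottery of expected cost at most $\beta k$ by $(\tau(\beta)+\varepsilon/2)s$. In the Yes case, $\mathrm{OPT}(k)\ge s$. Influence is efficiently computable on these networks, and $s=\Omega(n)$. Repeated runs of a $(\tau(\beta)+\varepsilon,\beta)$-approximation would therefore distinguish the cases.

For general schemes, apply Lemma 1 with errors $\varepsilon_j\to0$. Let $\tau(\beta)$ be the limit superior of the resulting thresholds. A menu allocation converts to a scheme allocation with no greater cost and no smaller influence. By (1), a scheme allocation converts to a menu lottery with no greater cost and at least $(1-\varepsilon_j)^4$ times its influence. Theorems 3 and 4 therefore transfer with a loss that vanishes as $j\to\infty$. Take $j$ large along a subsequence whose thresholds converge to $\tau(\beta)$. □

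The following corollaries hold for every finite family of schemes. Their negative parts assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

*4.4.1 Budget Selection for Desired Influence.* For an attainable target $s>0$, let $k^*$ be the infimum cost of an allocation with influence at least $s$.

**Corollary 2.1.** *If $\alpha<\tau(\beta)$, a lottery of expected cost at most $\beta k^*$ and expected influence at least $\alpha s$ can be found in polynomial time with probability at least $2/3$. If $\alpha>\tau(\beta)$, this is impossible under the assumptions above.*

*Proof.* Let $\rho$ be the largest efficiency in the family. Then $k^*\ge s/(n\rho)$ and $k^*=O(n)$. Using one sample, run Algorithm 1 at the budgets $(1+\varepsilon)^js/(n\rho)$ in this range. Return the first lottery whose sampled influence is at least $(1+\varepsilon)\alpha s$. The last budget not exceeding $k^*$ has optimum at least $s/(1+\varepsilon)$. For small $\varepsilon$, the search therefore stops by then, provided (2) holds.

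If $\alpha>\tau(\beta)$, apply Theorem 4 with $\varepsilon_0<\alpha-\tau(\beta)$. On a Yes instance, the required lottery violates the expectation of (8) by $\Omega(s)$. Sampling detects this violation. □

*4.4.2 Budget Selection for Profit Maximization.* Normalize the revenue per adoption to one, and let the input specify a cost coefficient $\lambda>0$. This problem involves no lotteries.

**Corollary 2.2.** *If $\alpha<\tau(1)$, one can find in polynomial time, with probability at least $2/3$, an allocation satisfying*

$$\tilde\sigma(\mathbf a)-\lambda C(\mathbf a)\ge\alpha\,\tilde\sigma(\mathbf a^*)-\lambda C(\mathbf a^*)\quad\text{for every allocation }\mathbf a^*.$$

*If $\alpha>\tau(1)$, this is impossible under the assumptions above.*

*Proof.* By the conversions in the proof of Theorem 2, it suffices to treat menus. Then $C(\mathbf a^*)$ has only $O(n)$ possible values. Using one sample, run Algorithm 1 with $\beta=1$ at each positive value.

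Score a lottery by its sampled influence divided by $1+\varepsilon$, minus $\lambda$ times its expected cost. Under (2), the score is a lower bound on true profit. For small $\varepsilon$, the proof of Theorem 3 shows that the best grid lottery scores at least the right-hand side for every $\mathbf a^*$. Its nodes are independent, so the method of conditional expectations gives a deterministic allocation with no smaller score.

For $\alpha>\tau(1)$, the stated guarantee produces a violation of (8) on the Yes instances of Theorem 4, with $\beta=1$ and small $\varepsilon_0$. □

*4.4.3 Strict Budgets across Many Markets.* A *strict* budget requires $C(\mathbf a)\le k$ on every run.

**Corollary 2.3.** *For every $\varepsilon>0$ there is $\delta_0>0$ such that the expected ratio $\tau(1)-\varepsilon$ is attainable with a strict budget whenever every weakly connected component has at most $\delta_0k$ nodes. Under the assumptions above, $\tau(1)+\varepsilon$ is unattainable on these networks for every $\delta_0>0$.*

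*Proof.* Compute the lottery of Theorem 3 with $\beta=1$. Treat each component independently. With probability $1-\varepsilon$, give it its part of a fresh draw from the lottery, and otherwise give it null offers. If the total cost exceeds $k$, return the null allocation.

Choose $\delta_0$ so that each component costs at most $\varepsilon^3k/4$. The total cost outside any one component has mean at most $(1-\varepsilon)k$ and variance at most $\varepsilon^3k^2/4$. By Chebyshev's inequality, it exceeds $(1-\varepsilon/2)k$ with probability at most $\varepsilon$, independently of that component's draw. Influence is additive over components, so a $(1-\varepsilon)^2$ fraction is retained. Rescaling $\varepsilon$ proves the first claim.

For the second, take sufficiently many disjoint copies of the instance in Theorem 4, multiply $k$ and $s$ by their number, and sum (8) over the copies. □

## 5 Examples

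Simple templates and responses already give explicit bounds.

**Proposition 1.** *For every family of menus, with minima taken over the non-null offers,*

$$\min_b\frac{1-e^{-p_b}}{p_b}\ \le\ \tau(1)\ \le\ \min_b\frac{1-e^{-\rho_bc_b}}{p_b}.$$

*Proof.* For the upper bound, take one pool $b$ and one test with no slots and $N_b=1$. Then $Q=p_b$ and, by concavity, $W(1)=1-e^{-\rho_bc_b}$.

Let $\alpha$ denote the lower bound. The response $\nu_\kappa=\mu_\kappa$, $t_b=1$ costs $B$. In a test, put $\Xi=\sum_ip_{X_i}+\sum_bN_bp_b$. By Jensen's inequality and (1), the response obtains at least $1-e^{-\mathbb E\Xi}\ge\mathbb E[1-e^{-\Xi}]\ge\alpha\,\mathbb E\varphi(X,N)$. □

For a single offer the two bounds coincide, and give the constant of Dudycz et al. [2020] and Barman et al. [2021]. With lotteries, FIM is equivalent to the single offer $(1,1)$, so its threshold is $1-1/e$.

The upper bound in Proposition 1 is not the threshold in general. Keep the linear adoption curve of FIM, use whole-percent discounts, and charge for a coupon only when it is redeemed. The offers are $(d,d^2)$ for $d\in\{0.01,\ldots,1\}$. Here $\rho=100$, and the upper bound exceeds $0.99$.

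Now take one class of weight one, with zero vectors, and one test with five slots. With probability $15/16$, one uniformly chosen slot receives the free product and the others receive nothing. With probability $1/16$, all five receive it. The slots are pairwise independent with marginal probability $1/4$, so this is a template with $Q=1$ and $B=1/4$.

By the Cauchy–Schwarz inequality, a random response of expected cost at most $1/4$ has $\mathbb E\,p(\nu)\le1/2$. Concavity then gives

$$\tau(1)\le1-2^{-5}=31/32.$$

## 6 Conclusion and Future Work

For every finite family of incentive schemes, we gave an algorithm for influence maximization under an expected budget and proved its ratio optimal under the UGC. The same analysis settles the corresponding approximation questions for budget selection and profit.

Three limitations remain. First, for strict budgets on arbitrary networks we prove only the hardness bound. Our algorithm may mix allocations of very different costs, and removing that mixture is related to the gap between known algorithms and hardness for globally constrained problems [Ghoshal and Lee 2023]. Second, curves with unbounded $q(d)/d$, such as $q(d)=\sqrt d$, are not covered. Third, (6) is not a closed form, and the running time grows very rapidly with $1/\varepsilon$. Evaluating the threshold for menus used in practice, and attaining it efficiently, are natural next steps.

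## A Table of Notations

| Symbol | Explanation |
|---|---|
| $p_a,\ c_a$ | Adoption probability and cost of offer $a$. |
| $\rho_b$ | Efficiency of the menu containing $b$. |
| $\tilde\sigma(\mathbf a),\ C(\mathbf a)$ | Influence and cost of an allocation. |
| $k,\ \beta$ | Benchmark budget and spending factor. |
| $n_\kappa,\ \mu_\kappa,\ \mathbf h_{\kappa,a}$ | Weight, distribution, and vectors of a class. |
| $n_b,\ N_b$ | Weight of a pool and its count in a test. |
| $Q,\ B$ | Planted influence and cost of a template. |
| $\nu_\kappa,\ t_b$ | Components of a response. |
| $W(\beta)$ | Best influence of a random response at expected cost $\beta B$. |
| $\tau(\beta)$ | Approximation threshold. |
| $Z$ | Value of the semidefinite relaxation. |
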